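# On the Space Complexity of Gapped Set Intersection Size Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In gapped set intersection size estimation (GSISE), integer sets are sketched separately. A later query asks how many pairs from two sets differ by exactly $\delta$, or by at most $\delta$, where $0\le\delta\le N$. Consider sets of at most $n$ integers below $U$, sketched with shared randomness, and require relative error $\epsilon\le1/2$ with probability $2/3$ on answers of size at least $t\ge\epsilon^{-2}$. Without gaps, $O(k)$ words suffice, where $k=\lceil n/(\epsilon^2t)\rceil$. For point gaps, Chen, Qin and Wang use $O(k\sqrt N)$ words, which is optimal within their framework of shifted bottom-$k$ sketches.

We reduce the space to $O(k\,(N\log(2n/t))^{1/3})$ words, with estimation time linear in the sketch size. We also prove a lower bound for arbitrary sketches. If $N$, $n/t$ and $\epsilon^2t$ exceed an absolute constant and $U\ge n\log n$, the optimal size is
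$$k\cdot\min\{N^{1/3},\ n/t,\ \epsilon\sqrt t\}$$
up to factors polylogarithmic in $U$. For range gaps, we remove the factor $\sqrt N$ from the space in their guarantee.

**Categories and Subject Descriptors.** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**Keywords.** Sketching; Gapped Set Intersection; Lower Bounds

## 1. INTRODUCTION

Small sketches make it possible to estimate the overlap of two sets without reading either one. When the elements are positions or timestamps, the overlap of interest often involves an offset that is unknown at sketching time. Chen, Qin and Wang [5] formalized this as the GSISE problem, with two kinds of queries.

- *Point gaps* count the pairs with $b-a=\delta$. They describe, for instance, two words at a fixed distance in a phrase.
- *Range gaps* count the pairs with $0\le b-a\le\delta$. They describe events that follow each other closely.

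For a maximum gap $N$, the methods of [5] keep $\Theta(\sqrt N)$ sketches per set. For point gaps, that paper shows that this many shifted copies are needed to realize every gap as a difference of two shifts. The argument says nothing about sketches of other kinds.

We show that the worst-case price of supporting all point gaps is $N^{1/3}$, up to logarithmic factors. The exponent has a short informal explanation. Cut the integers into blocks of length about $N$, and consider the blocks containing about $\tau$ matches. Sampling their elements costs a factor $\sqrt\tau$ over a gap-free sketch. Sampling their Fourier coefficients costs a factor $N/\tau$. The smaller of the two is at most $N^{1/3}$. The difficulty is that $\tau$ depends on both sets and on the gap, so the estimator must choose the method block by block, from the sketches alone.

**Contributions.** Let $n,t,\epsilon,U,k$ be as in the abstract.

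- We give a point sketch of $O(k\,(N\log(2n/t))^{1/3})$ words (Theorem 1). Its estimator reads the whole sketch, whereas that of [5] takes $O(k)$ time.
- We prove that every point sketch needs $\Omega(k\min\{(N/\log N)^{1/3},n/t,\epsilon\sqrt t\})$ bits, provided that $N$, $n/t$ and $\epsilon^2t$ exceed a constant and $U\ge n\log n$ (Theorem 2). Together with Theorem 1 and two baseline methods, this determines the space in that range within a factor $O(\log^{5/3}U)$.
- For range answers of size at least $\mu$ and failure probability $\eta$, we give a sketch of $O(\lceil nN/(\epsilon^2\mu)\rceil\log(1/\eta))$ words in total (Theorem 3). This removes the factor $\sqrt N$ from the space used with [5, Theorem 3].

**Organization of the paper.** Section 2 reviews earlier work, and Section 3 fixes the model and a sampling tool. Section 4 contains the point sketch, the lower bound and the range sketch. Section 5 concludes.

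## 2. RELATED WORKS

**Set intersection size estimation.** Without gaps, Pagh, Stöckel and Woodruff [13] showed that $b$-bit min-wise hashing is essentially space optimal for two sets. The closest work to ours is [5]. We know of no later improvement of its $\sqrt N$ factor at the same accuracy, and of no lower bound showing that gaps force a polynomial overhead on arbitrary sketches. Bille et al. [4] study exact data structures for shifted and gapped intersection.

**Sketches under shifts.** Crouch and McGregor [7] and Golan et al. [10] sketch Hamming distance under cyclic shifts. Sampling frequencies by their Fourier energy appears in [7] and in the recent streaming matcher of Uznański [14], who combines it with a second estimator for small distances. When the overlap is small, relative error $\epsilon$ in Hamming distance gives only additive error of order $\epsilon n$ in the intersection size. Section 4.1 shows what Fourier sampling alone gives for our problem.

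**Join size estimation.** We use the coordinated threshold sampling of Daliri et al. [8]. Sampling keys in a coordinated way and then tuples independently is the two-level sampling of Chen and Yi [6]. Our range sketch adapts this idea and end-biased sampling [9] to blocks. Using a separate sampling rate for each magnitude class goes back at least to Indyk and Woodruff [12].

**Communication lower bounds.** Our proof conditions on auxiliary variables to make the inputs independent, as in [1]. Fisher information was used for correlation estimation in [11], and its trace was bounded by the message length in [2]. Bavarian, Gavinsky and Ito [3] used hypercontractivity to limit how well parties with correlated inputs can select a common index. We combine these ideas for a random shift known only to the estimator.

## 3. PRELIMINARIES

### 3.1 Problem Definition

Let $A,B\subseteq\{0,\dots,U-1\}$ have at most $n\le U$ elements each, and let $1\le N\le U$. For an integer gap $\delta\in[0,N]$, put
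$$t_\delta=|\{(a,b)\in A\times B: b-a=\delta\}|,\qquad \mu_\delta=t_0+\dots+t_\delta .$$
Throughout, $0<\epsilon\le1/2$, $\epsilon^{-2}\le t\le n$, and $k=\lceil n/(\epsilon^2t)\rceil$. A word has $\Theta(\log U)$ bits, and $\log$ has base 2.

DEFINITION 1. *A* point scheme *of size $s$ maps each set to an $s$-bit sketch. Its estimator receives two sketches and $\delta$. For all $A,B,\delta$ with $t_\delta\ge t$, its output $\hat t$ must satisfy $|\hat t-t_\delta|\le\epsilon t_\delta$ with probability at least $2/3$.*

The sketching map and the estimator know the parameters and share a random string. As with the random hash function of [5], this string is not charged to the space. In our constructions each set stores a *left* part, used when it plays the role of $A$, and a *right* part, used when it plays the role of $B$.

For upper bounds, it suffices to bound the expected size and to give an unbiased estimator with variance at most $\epsilon^2t_\delta^2/10$. Indeed, discard any sketch that exceeds ten times the expected-size bound. By the inequalities of Chebyshev and Markov, the failure probability is then at most $3/10$. We call this step *truncation*.

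### 3.2 Spectral Sample

The following tool is threshold sampling [8] applied to Fourier coefficients, in the spirit of [7, 14]. We include a proof that accounts for finite precision.

LEMMA 1. *Let $X,Y\subseteq\mathbb Z_M$ and $0<\rho\le M$. There are a left sample of $X$ and a right sample of $Y$ with at most $2\rho|X|$ and $2\rho|Y|$ entries in expectation, each entry having $O(\log M)$ bits. For any $\delta$, they yield an unbiased estimate $Z$ of $|(X+\delta)\cap Y|$ with*
$$\operatorname{Var}Z\le3(|X|+|Y|)/\rho .$$

PROOF. Let $\omega=e^{2\pi\mathrm i/M}$, $x_\xi=\sum_{a\in X}\omega^{a\xi}$ and $y_\xi=\sum_{b\in Y}\omega^{b\xi}$. Then
$$|(X+\delta)\cap Y|=\frac1M\sum_{\xi\in\mathbb Z_M}x_\xi\overline{y_\xi}\,\omega^{\delta\xi}.$$
Round every real and imaginary part to an adjacent integer, independently and without bias, to obtain $\tilde x_\xi$ and $\tilde y_\xi$. Then $\mathbf E|\tilde x_\xi|^2\le|x_\xi|^2+1/2$, and zero coefficients remain zero. Parseval's identity gives $\sum_\xi\mathbf E|\tilde x_\xi|^2\le2M|X|$, and likewise for $Y$.

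Take shared independent uniform values $h(\xi)\in[0,1)$. The left sample stores $(\xi,\tilde x_\xi)$ if $h(\xi)<\rho|\tilde x_\xi|^2/M$, and the right sample does the same with $\tilde y_\xi$. This proves the size bounds. Given the rounding, both samples store $\xi$ with probability
$$p_\xi=\min\{1,\ \rho|\tilde x_\xi|^2/M,\ \rho|\tilde y_\xi|^2/M\}.$$
Let $Z$ be the real part of $M^{-1}\sum\tilde x_\xi\overline{\tilde y_\xi}\,\omega^{\delta\xi}/p_\xi$, summed over the common frequencies. It is unbiased.

Let $m=|X|+|Y|$, which we may assume positive. Given the rounding, only terms with $0<p_\xi<1$ are random. The conditional variance is therefore at most $(M\rho)^{-1}\sum_\xi\max\{|\tilde x_\xi|^2,|\tilde y_\xi|^2\}$, whose mean is at most $2m/\rho$. The variance of the conditional mean is at most
$$M^{-2}\sum_\xi\left(\tfrac12|x_\xi|^2+\tfrac12|y_\xi|^2+\tfrac14\right)\le m/M\le m/\rho .\qquad\square$$

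We call this a *spectral sample of rate $\rho$*.

### 3.3 Notations

Let $L=N+1$. For $j\ge0$, block $j$ consists of
$$X_j=(A-jL)\cap[0,L),\qquad Y_j=(B-jL)\cap[0,2L).$$
Every pair $(a,b)$ with $0\le b-a\le N$ appears in exactly one $X_j\times Y_j$.

**Table 1: Block notation for a fixed gap $\delta$**

| Symbol | Meaning | Bounds |
|---|---|---|
| $m_j$ | $\lvert X_j\rvert+\lvert Y_j\rvert$ | $m_j\le3L$ and $\sum_jm_j\le3n$ |
| $c_j$ | $\lvert(X_j+\delta)\cap Y_j\rvert$ | $c_j\le\min\{n,L\}$ and $\sum_jc_j=t_\delta$ |

## 4. ESTIMATION METHODS AND THEIR SPACE COST

### 4.1 Two Baseline Methods for Point Estimation

Known sampling techniques give two bounds that do not involve $N$.

LEMMA 2. *There are point schemes with $O(k\cdot n/t)$ words and with $O(k\cdot\epsilon\sqrt t)$ words.*

PROOF. For the first, apply Lemma 1 to the whole sets with $M=60U$ and $\rho=60n/(\epsilon t)^2\le M$. No shifted element wraps around, and the variance is at most $\epsilon^2t^2/10$.

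For the second, keep each element with probability $p=\min\{1,4/(\epsilon\sqrt t)\}$, independently on the two sides. Divide the number of surviving matches by $p^2$. The variance is $t_\delta(p^{-2}-1)\le\epsilon^2t\,t_\delta/16$. Apply truncation in both cases. □

EXAMPLE 1. *Let $\epsilon$ be constant, $t=N$ and $n=N^{3/2}$. The method of [5] and both baselines give $O(N)$ words. Theorems 1 and 2 show that the optimal size is $N^{5/6}$ up to logarithmic factors, for a universe of size $n^2$.*

### 4.2 Improved Point Estimation

We first describe a *unit sketch*. The final sketch consists of $O(k)$ independent unit sketches. Set
$$M=288L,\qquad r=\lceil\log(2n/t)\rceil,\qquad\tau_0=\min\{n,(Lr)^{2/3}\},\qquad\tau_\ell=2^\ell\tau_0 .$$
Let $\Lambda$ be the least $\ell\ge0$ with $\tau_\ell\ge\min\{n,L\}$. For $0\le\ell\le\Lambda$, put $q_\ell=\tau_\ell/(2n)\le1$.

Each block $j$ has a shared uniform value $h_j\in[0,1]$. Its level $\ell$ is stored if $h_j\le q_\ell$. Apart from this use of $h_j$, different blocks and levels use independent randomness.

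- **Level 0** keeps each element of $X_j$ and of $Y_j$ independently with probability $\tau_0^{-1/2}$. Let $Z_{j,0}$ be $\tau_0$ times the number of surviving matches.
- **Level $\ell\ge1$** keeps $2r+2$ independent spectral samples of $X_j,Y_j\subseteq\mathbb Z_M$, each of rate $M/\tau_\ell^2$. The level *fires* if the median of the first $2r+1$ estimates is at least $\tau_\ell$. Let $Z_{j,\ell}$ be the last estimate.

The estimate $T$ of the unit sketch is the sum of the outputs $T_j$ of Algorithm 1.

**Algorithm 1: BlockEstimate$(j,\delta)$**

```
1  for ℓ ← Λ down to 0 do
2      if h_j > q_ℓ then return 0;
3      if ℓ = 0 or level ℓ fires then return Z_{j,ℓ} / q_ℓ;
```

The algorithm reads only stored levels. A block with no stored entries contributes zero, so $T$ can be computed by merging sorted entry lists.

LEMMA 3. *A unit sketch has $O((Lr)^{1/3})$ entries in expectation. For all $A,B,\delta$, we have $\mathbf E T=t_\delta$ and $\operatorname{Var}T\le16n(t_\delta+t)$.*

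PROOF. *Size.* The left and right blocks of one set contain at most $3n$ elements in total. Level 0 therefore has at most $3nq_0\tau_0^{-1/2}=\frac32\sqrt{\tau_0}$ entries in expectation. By Lemma 1, level $\ell\ge1$ has at most
$$q_\ell\,(2r+2)\cdot\frac{2M}{\tau_\ell^2}\cdot3n=\frac{6(r+1)M}{\tau_\ell}.$$
If such a level exists, then $\tau_0=(Lr)^{2/3}$, and these terms sum to $O(Lr/\tau_0)=O((Lr)^{1/3})$.

*Mean.* For the analysis, generate every level whether or not it is stored. Let $\kappa_j$ be the highest level of block $j$ that fires, or 0 if none does. Since $q_\ell$ increases with $\ell$,
$$T_j=\mathbf 1[h_j\le q_{\kappa_j}]\;Z_{j,\kappa_j}/q_{\kappa_j}.$$
The value $h_j$, the level $\kappa_j$ and the vector $(Z_{j,\ell})_\ell$ are mutually independent, and $\mathbf EZ_{j,\ell}=c_j$. Hence $\mathbf ET_j=c_j$.

*Errors of the tests.* Put $e_j=m_j/(24L)\le1/8$. By Lemma 1, each estimate at level $\ell\ge1$ has variance at most $e_j\tau_\ell^2/4$. If each of $2r+1$ independent events has probability at most $p\le1/8$, then a majority of them occur with probability at most $4^rp^{r+1}\le2^{-r}p$. Chebyshev's inequality now gives
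$$\tau_\ell\ge2c_j\ \Longrightarrow\ \Pr[\text{level }\ell\text{ fires}]\le2^{-r}e_j\le\frac{e_jt}{2n},\tag{1}$$
$$\tau_\ell\le c_j/2\ \Longrightarrow\ \Pr[\text{level }\ell\text{ does not fire}]\le\frac{\tau_\ell^2}{8c_j^2}.\tag{2}$$

*Variance.* We have $\mathbf EZ_{j,0}^2\le c_j^2+c_j\tau_0$, and $\mathbf EZ_{j,\ell}^2\le c_j^2+\tau_\ell^2$ for $\ell\ge1$. Thus $\mathbf ET_j^2\le2n(c_j+\Sigma_1+\Sigma_2)$, where
$$\Sigma_1=\sum_{\ell\ge0}\Pr[\kappa_j=\ell]\,\frac{c_j^2}{\tau_\ell},\qquad\Sigma_2=\sum_{\ell\ge1}\Pr[\kappa_j=\ell]\,\tau_\ell .$$

In $\Sigma_1$, the levels with $\tau_\ell>c_j/4$ contribute at most $4c_j$ in total. If $\tau_\ell\le c_j/4$, then $\ell<\Lambda$, and $\kappa_j=\ell$ requires that level $\ell+1$ does not fire. By (2), this term is at most $\tau_\ell/2$. Summing the geometric series gives $\Sigma_1\le5c_j$.

In $\Sigma_2$, the levels with $\tau_\ell<2c_j$ contribute at most $2c_j$. For the others, use (1) and $\sum_{\ell=1}^\Lambda\tau_\ell\le4L$. This gives $\Sigma_2\le2c_j+m_jt/(12n)$.

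The $T_j$ are independent, so
$$\operatorname{Var}T\le\sum_j2n\left(8c_j+\frac{m_jt}{12n}\right)\le16nt_\delta+\frac{nt}2.\qquad\square$$

THEOREM 1. *There is a point scheme with $O(k\,(N\log(2n/t))^{1/3})$ words per set. Its estimator uses a number of arithmetic operations linear in this size.*

PROOF. Average $320k$ independent unit sketches. For $t_\delta\ge t$, Lemma 3 bounds the variance by $32nt_\delta/(320k)\le\epsilon^2t_\delta^2/10$. Each entry, together with its labels, takes $O(1)$ words. Apply truncation. □

### 4.3 Space Optimality among All Sketches

THEOREM 2. *There is an absolute constant $C_0$ with the following property. If $N,\ n/t,\ \epsilon^2t\ge C_0$ and $U\ge n\log n$, then every point scheme has size $s=\Omega(kw)$ bits, where*
$$w=\min\{(N/\log N)^{1/3},\ n/t,\ \epsilon\sqrt t\}.$$
*This holds even if $A$ and $B$ are sketched by different maps.*

We plant matches in a random subset of blocks, at a random gap, and then raise their rate by a factor $e^{5\epsilon}$. A short sketch can carry much information about only a few blocks. In those blocks, the change is masked by randomness in the rate itself. In the remaining blocks, the two sketches rarely carry information about corresponding positions.

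#### 4.3.1 Two Inequalities

Both inequalities are of a standard kind (compare [2] and [3]). We prove the forms that we need.

LEMMA 4. *Let the coordinates of $\sigma$ be independent, each either a uniform sign or identically zero. Let $\Pi$ be a function of $\sigma$ with at most $2^s$ values. Put $u=\mathbf E[\sigma\mid\Pi]$ and $P=\mathbf E[uu^{\mathsf T}]$. Then $0\preceq P\preceq I$ and $\sum_{i,i'}P_{ii'}^2\le\operatorname{tr}P\le2s$.*

PROOF. For every vector $x$, Jensen's inequality gives $\mathbf E\langle x,u\rangle^2\le\mathbf E\langle x,\sigma\rangle^2\le\|x\|^2$. Hence $0\preceq P\preceq I$, and $\operatorname{tr}P^2\le\operatorname{tr}P$. Pinsker's inequality and independence give
$$\tfrac12\sum_i\mathbf Eu_i^2\le\sum_i\mathrm I(\sigma_i;\Pi)\le\mathrm I(\sigma;\Pi)\le s\ln2,$$
where mutual information is measured in nats. □

LEMMA 5. *Let $0<\gamma\le1/16$. Let $(f_i,g_i)$ be finitely many independent pairs of bits with $\mathbf Ef_i=\mathbf Eg_i=\gamma$ and $\mathbf E[f_ig_i]\le\gamma^2$. For functions $\Phi,\Psi$ with values in $[0,1]$,*
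$$\mathbf E[\Phi(f)\Psi(g)]\le(\mathbf E\Phi\cdot\mathbf E\Psi)^{1-4\gamma}.$$

PROOF. Put $p=1/(1-4\gamma)$. It suffices to prove $\mathbf E[\Phi\Psi]\le\|\Phi\|_p\|\Psi\|_p$ for all nonnegative functions. This inequality passes from single pairs to products. To see this, condition on the last pair, use induction, and apply the single-pair inequality to the two conditional norms.

For a single pair, normalize so that $\mathbf E\Phi=\mathbf E\Psi=1$. Write $\Phi(1)=1+x$ and $\Psi(1)=1-y$. Then
$$\mathbf E[\Phi\Psi]=1+cxy,\qquad c=\frac{\gamma^2-\mathbf E[fg]}{(1-\gamma)^2}\in[0,2\gamma^2].$$
Both norms are at least 1, so we may assume $xy>0$. After exchanging the two sides if necessary, $x>0$ and $0<y\le1$.

Let $H(z)=z\ln z-z+1\ge0$. Young's inequality gives
$$xy\le H(1+x)+e^y-1-y\le H(1+x)+y^2\le H(1+x)+2H(1-y).$$
Moreover, $\mathbf E[\Phi\ln\Phi]=\mathbf EH(\Phi)\ge\gamma H(1+x)$, and similarly $\mathbf E[\Psi\ln\Psi]\ge\gamma H(1-y)$. Therefore
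$$\ln\mathbf E[\Phi\Psi]\le cxy\le4\gamma\,(\mathbf E[\Phi\ln\Phi]+\mathbf E[\Psi\ln\Psi]).$$
Jensen's inequality, under the measure with density $\Phi$, gives $\ln\mathbf E\Phi^p\ge(p-1)\mathbf E[\Phi\ln\Phi]$. That is, $\ln\|\Phi\|_p\ge4\gamma\,\mathbf E[\Phi\ln\Phi]$. The same holds for $\Psi$, which finishes the proof. □

#### 4.3.2 The Hard Distribution

Assume the hypotheses of Theorem 2, and set
$$\lambda=10^{-4}w,\qquad\gamma=\frac1{32\log\lambda},\qquad K=\lceil\lambda^3/\gamma\rceil,\qquad J=\left\lfloor\frac n{200\gamma K}\right\rfloor.$$
By choosing $C_0$ large, we make $\lambda$ large enough that
$$40/\lambda\le\gamma\le1/16,\qquad\lambda^3\le\gamma K\le2\lambda^3,\qquad(2K)^{8\gamma}\le\lambda^{32\gamma}=2.\tag{3}$$
The definition of $w$ gives $K\le64\lambda^3\log\lambda\le N$. It also gives $\lambda^3\le10^{-12}(n/t)\epsilon^2t\le10^{-12}n$. Consequently,
$$n/400\le\gamma KJ\le n/200,\qquad2KJ\le n\log n\le U.\tag{4}$$

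Let $z$ have density $\frac32(1-|z|)^2$ on $[-1,1]$. Since $\mathbf Ee^z\ge1$,
$$\alpha:=\frac{8t\lambda}{\gamma KJ\,\mathbf Ee^z}\le\frac{3200\,t\lambda}n<1.\tag{5}$$

In this subsection and the next, block $j$, for $0\le j<J$, has left positions $I_j=2Kj+[0,K)$ and right positions $I'_j=2Kj+[0,2K)$. Given parameters $\theta_j\in[0,5\epsilon]$, draw the input as follows.

1. Choose $\delta$ uniformly from $\{0,\dots,K-1\}$.
2. Independently for each block, draw a bit $\zeta_j$ of mean $\alpha$ and an independent copy $z_j$ of $z$. Put $\beta_j=\zeta_je^{z_j+\theta_j}/\lambda$. Note that $\beta_j\le40\zeta_j/\lambda\le\gamma$.
3. Independently for each $i\in I_j$, draw a pair of bits $(f_i,g_{i+\delta})$. Each has mean $\gamma$, and both equal 1 with probability $\gamma\beta_j$. Each unpaired right position gets an independent bit $g_i$ of mean $\gamma$.
4. Multiply every $f_i$ and $g_i$ by an independent uniform sign to obtain $\sigma_i$ and $\sigma'_i$. Let $A=\{i:\sigma_i=1\}$ and $B=\{i:\sigma'_i=1\}$.

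For every value of $(\delta,\beta)$, the vector $f$ consists of independent bits of mean $\gamma$. So $f$ is independent of $(\delta,\beta)$, and its law does not depend on the $\theta_j$. The same holds for $g$.

Write $\Pi_A,\Pi_B$ for the sketches produced by a point scheme of size $s$.

LEMMA 6. *One can fix the random string of the scheme and choose an event $\mathcal E$, determined by $(\delta,\Pi_A,\Pi_B)$, whose probability rises by at least $0.3$ when all $\theta_j$ change from $0$ to $5\epsilon$.*

PROOF. Suppose that all $\theta_j$ equal $\theta$. Given $(\delta,\beta)$, the numbers of matches in the blocks are independent binomial variables with parameters $K$ and $\gamma\beta_j/4$. Their conditional means are at most $20\lambda^2$, and their laws do not depend on $\delta$. Hence
$$\mathbf Et_\delta=2te^\theta,\qquad\operatorname{Var}t_\delta\le21\lambda^2\,\mathbf Et_\delta .$$
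By Chebyshev's inequality, $t_\delta$ lies within $(1\pm\epsilon/2)\,2te^\theta$ except with probability at most $42\lambda^2/(\epsilon^2t)<10^{-6}$. In that case $t_\delta\ge t$. By (4) and Markov's inequality, both sets have at most $n$ elements except with probability at most $3/400$. Extend the sketching maps arbitrarily to larger sets.

With probability at least $0.99\cdot\frac23=0.66$, these conditions hold and the estimate is accurate. For $\theta=0$, this implies $\hat t\le2t(1+\epsilon/2)(1+\epsilon)<2te^{2\epsilon}$. For $\theta=5\epsilon$, it implies $\hat t\ge2te^{5\epsilon}(1-\epsilon/2)(1-\epsilon)\ge2te^{2\epsilon}$.

Take $\mathcal E=\{\hat t\ge2te^{2\epsilon}\}$. Its two probabilities differ by at least $0.32$, and averaging gives a suitable random string. □

#### 4.3.3 Limits of a Short Sketch

Fix this random string, so that the sketches are deterministic. Define
$$u=\mathbf E[\sigma\mid f,\Pi_A],\quad v=\mathbf E[\sigma'\mid g,\Pi_B],\quad P=\mathbf E[uu^{\mathsf T}\mid f],\quad Q=\mathbf E[vv^{\mathsf T}\mid g].$$
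The matrix $P$ is a function of $f$ alone, and $P_{ii'}=0$ unless $f_i=f_{i'}=1$. The corresponding statements hold for $Q$ and $g$. Lemma 4 applies to both matrices. Put
$$s_j=\sum_{i\in I_j}\mathbf EP_{ii}+\sum_{i\in I'_j}\mathbf EQ_{ii}.$$
These numbers do not depend on the parameters $\theta_j$, and $\sum_js_j\le4s$. Call block $j$ *heavy* if $s_j>\lambda^2$, and *light* otherwise.

LEMMA 7. *Changing $\theta_j$ from $0$ to $5\epsilon$ on all heavy blocks, with the other parameters fixed, changes $\Pr[\mathcal E]$ by at most $20\epsilon\sqrt{\alpha s}/\lambda$.*

PROOF. Use the Hellinger distance $d(p,q)=\|\sqrt p-\sqrt q\|_2$. It bounds total variation distance from above, and its square is subadditive over products.

The square root of the density of $z$ is absolutely continuous, and its derivative has squared $L_2$ norm 3. Translating $z$ by $5\epsilon$ therefore moves its law by squared distance at most $3(5\epsilon)^2$. Since $\beta_j=0$ with probability $1-\alpha$ under both laws, the two laws of $\beta_j$ have squared distance at most $75\alpha\epsilon^2$.

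There are at most $4s/\lambda^2$ heavy blocks. So the two laws of the vector $\beta$ are within total variation distance $\epsilon\sqrt{300\alpha s}/\lambda$. The input depends on the parameters only through $\beta$. □

LEMMA 8. *Let all light blocks have the same parameter $\theta$, with the other parameters fixed. For $0\le\theta\le5\epsilon$,*
$$\left|\frac d{d\theta}\Pr[\mathcal E]\right|\le\frac{60\sqrt{\alpha s}}\lambda.$$

PROOF. Let $W$ be the set of left positions of light blocks.

*The derivative.* For small $\phi$, reweight the distribution by $\prod_{i\in W}(1+\phi\,\sigma_i\sigma'_{i+\delta})$. Given $(\delta,\beta)$, this preserves the total mass, the independence of different pairs, and the probabilities of $i\in A$ and of $i+\delta\in B$. For $i\in W$, it multiplies the probability that both occur by $1+\phi$.

The law of two bits is determined by their marginals and the probability that both equal 1. So the reweighted law of $(\delta,A,B)$ is the law with parameter $\theta+\ln(1+\phi)$. Differentiating at $\phi=0$ gives
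$$\frac d{d\theta}\Pr[\mathcal E]=\mathbf E\Big[\mathbf 1_{\mathcal E}\sum_{i\in W}\sigma_i\sigma'_{i+\delta}\Big]=\mathbf E\Big[\mathbf 1_{\mathcal E}\sum_{i\in W}u_iv_{i+\delta}\Big].$$
The second equality holds because $(\sigma,\Pi_A)$ and $(\sigma',\Pi_B)$ are independent given $(\delta,\beta,f,g)$. By the Cauchy–Schwarz inequality and the same independence,
$$\Big(\frac d{d\theta}\Pr[\mathcal E]\Big)^2\le\mathbf E\sum_{i,i'\in W}P_{ii'}\,Q_{i+\delta,i'+\delta}.\tag{6}$$

*Terms with $i\ne i'$.* Because of the zero patterns of $P$ and $Q$,
$$P_{ii'}Q_{i+\delta,i'+\delta}\le\tfrac12P_{ii'}^2\,g_{i+\delta}g_{i'+\delta}+\tfrac12Q_{i+\delta,i'+\delta}^2\,f_if_{i'}.$$
Let $i\in I_j$ and $i'\in I_{j'}$, where possibly $j=j'$. Given $(\delta,\beta,f)$ with $f_i=f_{i'}=1$, the mean of $g_{i+\delta}g_{i'+\delta}$ is $\beta_j\beta_{j'}$. We have $\mathbf E[\beta_j\beta_{j'}]\le1600\alpha/\lambda^2$, and $f$ is independent of $(\delta,\beta)$.

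By Lemma 4, the first summands thus have total expectation at most $1600\alpha s/\lambda^2$. Conditioning on $g$ instead gives the same bound for the second summands. The off-diagonal part of (6) is at most $3200\alpha s/\lambda^2$.

*Terms with $i=i'$.* Put
$$a_i=\mathbf E[P_{ii}\mid f_i=1]=\mathbf EP_{ii}/\gamma,\qquad b_i=\mathbf E[Q_{ii}\mid g_i=1]=\mathbf EQ_{ii}/\gamma .$$
Fix $(\delta,\beta)$ and $i\in I_j$. The term vanishes unless $f_i=g_{i+\delta}=1$, which has probability $\gamma\beta_j$. On that event, its two factors are $[0,1]$-valued functions of the other bits of $f$ and of $g$, with means $a_i$ and $b_{i+\delta}$. Pair each unpaired right bit with an independent dummy bit of mean $\gamma$. Since all $\beta_{j'}\le\gamma$, Lemma 5 gives
$$\mathbf E[P_{ii}Q_{i+\delta,i+\delta}\mid\delta,\beta]\le\gamma\beta_j\,(a_ib_{i+\delta})^{1-4\gamma}.$$

Now average over $\beta$ and the uniform gap. A given left position meets a given right position with probability at most $1/K$. So block $j$ contributes at most
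$$\frac{40\alpha\gamma}{\lambda K}\Big(\sum_{i\in I_j}a_i^{1-4\gamma}\Big)\Big(\sum_{i\in I'_j}b_i^{1-4\gamma}\Big)\le\frac{40\alpha\gamma}{\lambda K}\,(2K)^{8\gamma}\Big(\frac{s_j}\gamma\Big)^{2-8\gamma},$$
where the inequality follows from concavity. For a light block, $(s_j/\gamma)^{1-8\gamma}\le\lambda^2/\gamma$. By (3), its contribution is at most
$$\frac{80\alpha\lambda s_j}{\gamma K}\le\frac{80\alpha s_j}{\lambda^2}.$$
The diagonal part of (6) is therefore at most $320\alpha s/\lambda^2$. The two parts sum to at most $3600\alpha s/\lambda^2$. □

PROOF OF THEOREM 2. Raise the parameters from $0$ to $5\epsilon$, first on the heavy blocks and then on the light blocks. Lemmas 6–8 give
$$0.3\le(20+5\cdot60)\,\epsilon\sqrt{\alpha s}/\lambda .$$
Using (5), we obtain
$$s=\Omega\Big(\frac{\lambda^2}{\epsilon^2\alpha}\Big)=\Omega\Big(\frac{\lambda n}{\epsilon^2t}\Big)=\Omega(kw).\qquad\square$$

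COROLLARY 1. *Under the hypotheses of Theorem 2, the smallest of the schemes in Lemma 2 and Theorem 1 is within a factor $O(\log^{5/3}U)$ of the optimal number of bits.*

PROOF. Converting words to bits costs a factor $O(\log U)$. The two cube-root terms differ by a factor $(\log(2n/t)\log N)^{1/3}$, and the other terms agree. □

### 4.4 Range Estimation

The range method of [5] stores $\Theta(\sqrt N)$ multiset sketches. For sets of size $n$, answer $\mu$ and failure probability $\eta$, its Theorem 3 prescribes $\Omega(nN\log(1/\eta)/(\epsilon^2\mu))$ entries for *each* of them, unless the multisets are stored in full. The block decomposition gives the same accuracy with this many entries in total.

THEOREM 3. *Let $\mu\ge1$, $0<\eta\le1/2$ and $k'=\lceil nN/(\epsilon^2\mu)\rceil$. There is a sketch of $O(k'\log(1/\eta))$ words with the following property. For all $A,B$ and $\delta\in[0,N]$ with $\mu_\delta\ge\mu$, it estimates $\mu_\delta$ within relative error $\epsilon$ with probability at least $1-\eta$. The estimation time is linear in the sketch size.*

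PROOF. A unit sketch uses shared independent uniform values $h_j\in[0,1)$. If $h_j<|X_j|/(2n)$, the left part stores $j$, $|X_j|$ and a uniform element $x_j\in X_j$. If $h_j<|Y_j|/(2n)$, the right part stores $j$, $|Y_j|$ and an independent uniform element $y_j\in Y_j$. Each set stores at most $3/2$ entries in expectation.

Block $j$ is stored on both sides with probability $p_j=\min\{|X_j|,|Y_j|\}/(2n)$. In that case, let
$$T_j=\frac{|X_j||Y_j|}{p_j}\,\mathbf 1[0\le y_j-x_j\le\delta],$$
and otherwise let $T_j=0$. If the block contains $d_j$ matching pairs, then
$$\mathbf ET_j=d_j,\qquad\mathbf ET_j^2=2n\max\{|X_j|,|Y_j|\}\,d_j\le8nN\,d_j .$$
So $\sum_jT_j$ is unbiased for $\mu_\delta$, with variance at most $8nN\mu_\delta$. The average of $80k'$ copies has variance at most $\epsilon^2\mu_\delta^2/10$. After truncation, it fails with probability at most $3/10$. Take the median of $O(\log(1/\eta))$ independent such averages. □

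## 5. CONCLUSIONS

The space overhead for supporting all point gaps up to $N$ can be reduced from $\sqrt N$ to $N^{1/3}$, up to logarithmic factors. Under the hypotheses of Theorem 2, the optimal overhead among all sketches is $\min\{N^{1/3},n/t,\epsilon\sqrt t\}$, again up to logarithmic factors. For range gaps, the factor $\sqrt N$ in the guarantee of [5] is unnecessary.

Our results concern static sets, and we have not evaluated them experimentally. We do not claim that the range bound is optimal. It remains open whether a point sketch of near-optimal size can also answer queries in $O(k)$ time.

## 6. REFERENCES

[1] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68(4), 2004.

[2] L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 21, 2020.

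[3] M. Bavarian, D. Gavinsky, and T. Ito. On the role of shared randomness in simultaneous communication. In *ICALP*, 2014.

[4] P. Bille, I. L. Gørtz, M. Lewenstein, S. P. Pissis, E. Rotenberg, and T. A. Steiner. Gapped string indexing in subquadratic space and sublinear query time. In *STACS*, 2024.

[5] C. Chen, J. Qin, and W. Wang. On gapped set intersection size estimation. In *CIKM*, 2015.

[6] Y. Chen and K. Yi. Two-level sampling for join size estimation. In *SIGMOD*, 2017.

[7] M. S. Crouch and A. McGregor. Periodicity and cyclic shifts via linear sketches. In *APPROX/RANDOM*, 2011.

[8] M. Daliri, J. Freire, C. Musco, A. Santos, and H. Zhang. Sampling methods for inner product sketching. arXiv:2309.16157, 2023.

[9] C. Estan and J. F. Naughton. End-biased samples for join cardinality estimation. In *ICDE*, 2006.

[10] S. Golan, T. Kociumaka, T. Kopelowitz, E. Porat, and P. Uznański. Improved circular $k$-mismatch sketches. In *APPROX/RANDOM*, 2020.

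[11] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

[12] P. Indyk and D. P. Woodruff. Optimal approximations of the frequency moments of data streams. In *STOC*, 2005.

[13] R. Pagh, M. Stöckel, and D. P. Woodruff. Is min-wise hashing optimal for summarizing set intersection? In *PODS*, 2014.

[14] P. Uznański. Small-space streaming Hamming approximation. arXiv:2611.24768, 2026.
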